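# Recovering the Hidden Modules of a Hierarchical Interaction Model

Claude

*Autonomous unpublished manuscript*

***Abstract*— A regression function satisfies a hierarchical interaction model of order $d^*$ if it is computed by a tree of unknown smooth modules with $d^*$ inputs each. It is known that such a function can be estimated at the rate $n^{-2p/(2p+d^*)}$. We show that the inside of the model can be estimated as well, although only the input and the noisy output are observed and each variable may enter many modules. For every smoothness $p>1$ and generic modules, the regression function determines the order, the level, the tree and, up to local changes of units, all hidden signals, provided that no two sibling modules read the same set of variables. This proviso is necessary. Under a further condition on the overlap of these sets, the inversion is Lipschitz in $L_2$ and loses no derivatives. A penalized least squares estimate then finds the tree exactly and, on balls covering all but an arbitrarily small part of the domain, recovers every hidden signal at the rate $n^{-2p/(2p+d^*)}$. This rate is optimal.**

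***Index Terms*— Curse of dimensionality, hierarchical interaction models, identifiability, $L_2$ error, nonparametric regression, rate of convergence, structure recovery.**

## I. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $\mathbb R^d\times\mathbb R$, and let $m(x)=\mathbf E\{Y|X=x\}$. If $m$ is only known to be $(p,C)$-smooth, the best possible $L_2$ error is of order $n^{-2p/(2p+d)}$ (Stone [16]). For large $d$ one therefore needs assumptions on the structure of $m$.

Kohler and Krzyżak [11] proposed such an assumption for technical systems that are assembled from modules. Its simplest instance is
$$m(x)=g\big(f_1(x_{I_1}),\dots,f_{d^*}(x_{I_{d^*}})\big),\qquad |I_j|=d^*,$$
and the general model iterates this construction. They obtained the rate $n^{-2p/(2p+d^*)}$ up to a logarithmic factor. Bauer and Kohler [2], Schmidt-Hieber [15] and Kohler and Langer [12] extended the result, and it has become a standard explanation for the success of deep networks.

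These results concern the prediction of $Y$. They do not say whether the fitted modules have anything to do with the true ones. The decomposition is usually regarded as nonunique and set aside (cf., e.g., Castillo [5]). Yet the person who studies a modular system wants to know which modules it has, how they are connected and what they compute. This paper asks whether the data contain that information, and at what statistical price.

Answers are known in special cases. The components of an additive model can be estimated at the optimal rate (Stone [17]), and Horowitz and Mammen [10] proved the same in the presence of an unknown link function. For trees in which each variable is used only once, Fiedler and Schuppert [8] studied local identification, and Farhoodi *et al.* [6] characterized the representable functions by differential equations. Filom *et al.* [9] obtained differential equations when variables are repeated. Samadi *et al.* [14] point out that the theory of such modular models is missing once the network is no longer a tree with separate inputs. For networks with a known activation function and finitely many unknown weights, Fefferman [7] proved generic identifiability.

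Shared variables are the main difficulty. If the sets $I_j$ are disjoint, one can vary the input of one module and keep all others fixed. In the model of [11] the sets overlap, and there may be far more modules than variables. Moreover, identification through differential equations uses derivatives of $m$, which leads to slower rates and is impossible for small $p$.

We prove three results.

1. Generic models are identifiable, for all $p>1$, all orders $d^*\ge2$ and all levels, under a necessary condition on the index sets (Theorem 1).
2. If the index sets do not overlap too much, the local $L_2$ error of each hidden signal is at most a constant times the $L_2$ error of the regression function (Theorem 2).
3. One estimate recovers the structure and all hidden signals. Its rate could not be improved even if all other modules were known (Theorems 3 and 4).

We are not aware of an earlier result of this kind for multivariate nonparametric modules with shared inputs.

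The proofs use some older ideas. Reading an architecture from singularities goes back to [7]. The expansion in Lemma 2 is a pointwise form of the linearization of Bony [3]. Averaging over level sets to control sums of superpositions is due to Vitushkin and Henkin [19], and a related compactness property underlies Breiman and Friedman [4].

### A. Notation

We write $x_I$ for the components of $x$ with index in $I$, and $\|f\|_U$ for the norm in $L_2(U)$ with respect to Lebesgue measure. The subscript is omitted for $U=[0,1]^d$. The Euclidean norm is $|\cdot|$. Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. A function is $(p,C)$-smooth if its partial derivatives of order $q$ are Hölder continuous with exponent $s$ and constant $C$. It is $p$-smooth if this holds locally for some $C$. The letter $c$ denotes positive constants that may change from line to line. We abbreviate $k=d^*$.

Section II defines the model. Section III treats identification, and Section IV treats estimation. The proofs are in Section V.

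## II. Hierarchical Interaction Models

The following definition is Definition 1 of [11], with names for the internal quantities.

*Definition 1:* **a)** A **wiring** $\mathcal T$ of order $k$ and level $l$ is a complete $k$-ary tree of height $l$ in which each leaf $v$ carries a set $I_v\subseteq\{1,\dots,d\}$ with $|I_v|=k$. Nodes other than leaves are called inner. An isomorphism of wirings is an isomorphism of rooted trees that preserves the sets $I_v$.

**b)** A **system** $\theta=(g_v)$ assigns a function $g_v$ of $k$ variables, called a **module**, to each node. Its **signals** are
$$y_v(x)=g_v(t_v(x)),\qquad x\in[0,1]^d,$$
where $t_v(x)=x_{I_v}$ for a leaf, and $t_v$ is the vector of the signals of the children otherwise. The signal of the root is $m_\theta$.

Throughout, $p>1$ and $C>1$. Let $\Theta(\mathcal T,C)$ be the set of systems whose modules are $(p,C)$-smooth maps $[-C,C]^k\to[-C,C]$. With the supremum distance of the modules this is a compact metric space, in which convergence implies convergence in $C^1$. A subset is *residual* if it contains a countable intersection of open dense sets.

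Let $a_v(x)$ be the derivative of the output with respect to $y_v$, that is, the product of the partial derivatives of the modules along the path from $v$ to the root. Put
$$\omega_v(x)=a_v(x)\,\nabla y_v(x).$$
This is the part of $\nabla m_\theta$ that passes through $v$. The $\omega_v$ of each layer sum to $\nabla m_\theta$.

A signal can always be expressed in other units: replace $y_v$ by $\phi(y_v)$ for a diffeomorphism $\phi$ and undo this in the parent. This changes neither $m_\theta$ nor any $\omega_v$. We therefore measure the error of an estimated signal on a set $B$ by
$$D_B(y,\tilde y)=\inf_{\phi\text{ monotone}}\int_B|y(x)-\phi(\tilde y(x))|^2\,dx.$$

*Definition 2:* A wiring of order $k\ge2$ and level $l\ge1$ is **reduced** if sibling leaves carry different sets. It is **expanding** if, for every $j\le k+1$, the sets of any $j$ leaves together contain at least $k+j-1$ variables.

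*Remark 1:* **a)** An expanding wiring is reduced and has no nontrivial automorphism. For $k=2$, expansion means that the sets $I_v$ are distinct edges of a graph without triangles. This allows about $d^2/4$ leaves. For $k\ge3$ it suffices that any two leaves share at most one variable.

**b)** Identification requires a reduced wiring. If sibling leaves $u,v$ carry the same set, one can replace $y_u$ by $y_u+y_v$ and undo this in the parent.

**c)** Some systems must be excluded even for expanding wirings. In $g(f_1(x^{(1)},x^{(2)}),f_2(x^{(1)},x^{(3)}))$ with $g(u,v)=u+v$, any function of $x^{(1)}$ can be moved from $f_1$ to $f_2$.

## III. Identification of the Modules

A system can always be embedded in a larger one, so we compare it with systems that are not larger. Write $\tilde{\mathcal T}\preceq\mathcal T$ if $\tilde{\mathcal T}$ has smaller order, or the same order and at most the same level.

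*Theorem 1: Let $\mathcal T$ be reduced. There is a residual set $\Theta^*\subseteq\Theta(\mathcal T,C)$ with the following property. Let $\theta\in\Theta^*$, $\tilde{\mathcal T}\preceq\mathcal T$, $\tilde C>1$ and $\tilde\theta\in\Theta(\tilde{\mathcal T},\tilde C)$, and assume $m_{\tilde\theta}=m_\theta$. Then the wirings are isomorphic, and for every $x\in[0,1]^d$ there is an isomorphism $\pi$ such that*
$$\tilde\omega_{\pi v}(x)=\omega_v(x)\quad\text{for all }v.\tag{1}$$
*Each point of a dense open set has a neighborhood on which $\tilde y_{\pi v}=\phi_v(y_v)$ for all $v$, with one isomorphism $\pi$ and diffeomorphisms $\phi_v$.*

Identifiability alone gives no rate. The next theorem shows that the inverse problem is well posed.

*Theorem 2: Let $\mathcal T$ be expanding, $\delta>0$ and $L\ge l$. There is an open dense set $\mathcal O\subseteq\Theta(\mathcal T,C)$ such that every element of $\mathcal O$ has a neighborhood $\mathcal V$ with the following property. There are a constant $c$ and balls $B_1,\dots,B_r\subseteq[0,1]^d$, whose union has measure at least $1-\delta$, such that for all $\theta\in\mathcal V$:*

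**a)** *Every $\tilde\theta\in\Theta(\mathcal T,C)$ satisfies*
$$\sum_{j=1}^r\sum_v D_{B_j}(y_v,\tilde y_v)\le c\,\|m_\theta-m_{\tilde\theta}\|^2.\tag{2}$$

**b)** *If $\tilde{\mathcal T}\preceq\mathcal T$ has level at most $L$ and is not isomorphic to $\mathcal T$, then $\|m_\theta-m_{\tilde\theta}\|\ge1/c$ for all $\tilde\theta\in\Theta(\tilde{\mathcal T},C)$.*

*Remark 2:* In (2), $\tilde\theta$ need not be generic or close to $\theta$. Since $\mathcal O$ is open, it contains a dense set of systems with polynomial modules. The singular modules used in the proofs are only a tool.

## IV. Estimates of the Wiring and of the Hidden Signals

Assume that $X$ has a density on $[0,1]^d$ which is bounded above and bounded away from zero, and that
$$Y=m_\theta(X)+\varepsilon,\qquad \mathbf E\{e^{\lambda\varepsilon}|X\}\le e^{\lambda^2\nu^2/2}\quad(\lambda\in\mathbb R).$$
The estimate uses $p$, $C$, $\nu$ and an upper bound $L$ on the level. It does not use the order, the level or the index sets.

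Let $\mathcal W$ be the finite set of wirings of level at most $L$. For $\mathcal T'\in\mathcal W$ of order $k'$ and level $l'$, let $\Theta_n(\mathcal T')$ be a smallest $n^{-p/(2p+k')}$-net of $\Theta(\mathcal T',C)$, and put
$$\operatorname{pen}(\mathcal T')=A^{l'+1}\,n^{-2p/(2p+k')}.$$
Here $A$ is a large constant depending only on $d,p,C,\nu,L$. Following the complexity regularization of Barron [1], let $(\hat{\mathcal T},\hat\theta)$ minimize
$$\frac1n\sum_{i=1}^n|Y_i-m_{\theta'}(X_i)|^2+\operatorname{pen}(\mathcal T')\tag{3}$$
over $\mathcal T'\in\mathcal W$ and $\theta'\in\Theta_n(\mathcal T')$. Quantities belonging to $\hat\theta$ carry a hat. If $\hat{\mathcal T}$ is not isomorphic to $\mathcal T$, they are replaced by zero in the errors below.

*Theorem 3:* **a)** *Let $\mathcal T$ be reduced and $\theta\in\Theta^*$. For $n$ sufficiently large,*
$$\mathbf P\{\hat{\mathcal T}\text{ is not isomorphic to }\mathcal T\}\le2\exp\big(-c\,n^{d^*/(2p+d^*)}\big).\tag{4}$$
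*Furthermore, $\sup_x\min_\pi\max_v|\hat\omega_{\pi v}(x)-\omega_v(x)|\to0$ in probability.*

**b)** *Let $\mathcal T$ be expanding, and let $\mathcal V$ and $B_1,\dots,B_r$ be as in Theorem 2. Then (4) holds uniformly on $\mathcal V$, and*
$$\s_n:=\sup_{\theta\in\mathcal V}\mathbf E\sum_{j=1}^r\sum_vD_{B_j}(y_v,\hat y_v)\le c\,n^{-2p/(2p+d^*)}.$$

*Theorem 4: Let $\varepsilon$ be standard normal and independent of $X$. Let $\mathcal T$ be reduced, $\mathcal V\subseteq\Theta(\mathcal T,C)$ nonempty and open, $B\subseteq[0,1]^d$ a ball, and $v$ a node. For $n$ sufficiently large, every estimate $\hat y$ satisfies*
$$\sup_{\theta\in\mathcal V}\mathbf E\,D_B(y_v,\hat y)\ge c\,n^{-2p/(2p+d^*)}.$$
*This remains true if the wiring and all other modules are revealed to the estimate.*

*Remark 3:* Theorem 2 applies to any regression estimate $m_n$, for instance a neural network. If $\tilde\theta$ minimizes $\|m_{\tilde\theta}-m_n\|$ over $\Theta(\mathcal T,C)$, the left-hand side of (2) is at most $4c\|m_n-m_\theta\|^2$. So the hidden signals can be extracted from every good predictor, at the rate of that predictor.

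## V. Proofs

### A. Regular Points

Call a system *strict* if its modules are bounded by $C'$ and $(p,C')$-smooth for some $C'<C$. A strict system stays in $\Theta(\mathcal T,C)$ under perturbations that are small in Hölder norm. Strict polynomial systems are dense: multiply the arguments and the values of the modules by $1-\epsilon$, mollify, and approximate in $C^{q+1}$.

Let $T_v$ be the subtree with root $v$. Let $J_v(x)$ be the Jacobian of $t_v$, and $N_v(x)\subseteq\mathbb R^d$ its row space. A point $x$ is **regular** if the following hold at $x$.

- **(R1)** For every $v$, $\dim N_v=k$ and no component of $\nabla g_v(t_v)$ vanishes.
- **(R2)** For every inner $w$, the space $N_w$ differs from all other $N_v$ and from all coordinate subspaces.

For expanding wirings we also require:

- **(R3)** Let $w$ be inner, and let $v$ be neither $w$ nor an ancestor of $w$. Then $N_v\cap N_w=\mathbb R\nabla y_v$ if $v$ is a child of $w$, and $N_v\cap N_w=\{0\}$ otherwise.

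*Lemma 1: Let $\mathcal T$ be reduced and $D\ge1$. For almost every system of polynomials of degree at most $D$, all points outside a proper algebraic set are regular.*

*Proof:* Each requirement is a lower bound on the rank of a matrix whose entries are polynomials in $x$ and in the coefficients. It suffices to satisfy each requirement separately with linear modules.

For (R1), choose a path from each child of an inner node down to a leaf, and choose distinct variables from these $k$ leaves. Let the modules on the paths be the corresponding coordinate projections. This gives rank $k$. The other parts of (R1) are clear.

We prove (R2) by induction on the height of $w$. Let $N$ be a coordinate subspace, or $N=N_v$ for a node $v$ which is neither $w$ nor an ancestor of $w$. Suppose that $N_w=N$ for generic linear modules. Varying the module of a child $u$ of $w$ leaves $N$ and $N_u$ fixed and moves $\nabla y_u\in N_w$ through an open subset of $N_u$. Hence $N_u=N$ for every child $u$. This contradicts reducedness or the induction hypothesis.

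For (R3), join each child of $w$ other than $v$ to a leaf by a path that avoids $v$. This is possible because $k\ge2$. If $v$ is inner, join its children to leaves too. We obtain at most $2k$ disjoint paths. Any $j$ of their end leaves contain at least $\min\{k+j-1,2k\}\ge j$ variables. If $v$ is a leaf, there are at most $k$ paths, and any $j$ of their end leaves contain at least $j$ variables outside $I_v$. Hall's marriage theorem gives distinct variables for the paths, lying outside $I_v$ in the second case. Projections along the paths now give the required rank. □

### B. Proof of Theorem 1

Put $\eta=\min\{p-1,1\}$. Fix a noninteger $p'\in(p,p+\eta)$ and a dense sequence of distinct points $q_i\in[-C,C]^k$, and set
$$\Gamma(t)=\sum_{i\ge1}2^{-i}|t-q_i|^{p'}.$$
This function is $p$-smooth. Call a module **marked** if it is a polynomial plus a nonzero multiple of $\Gamma$.

*Lemma 2: Let $f$ and $\tilde f$ be tree-shaped compositions of $p$-smooth functions which coincide near $x$. Let $v$ be a marked module of $f$ with $t_v(x)=q_i$ for some $i$, $a_v(x)\ne0$ and $\dim N_v(x)=k$. Then $N_v(x)\subseteq N_w(x)$ for some other module $w$ of $f$ or of $\tilde f$.*

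*Proof:* Write $g_w(t_w(x)+u)=P_w(u)+R_w(u)$, where $P_w$ is the Taylor polynomial of degree $q$. Then $R_w(u)=O(|u|^p)$ and $\nabla R_w(u)=O(|u|^{p-1})$. We claim that, for some polynomial $P$,
$$f(x+z)=P(z)+\sum_wa_w(x)\,R_w(J_w(x)z)+O(|z|^{p+\eta}).\tag{5}$$
Suppose that the inputs of $w$ have such expansions. Then $t_w(x+z)-t_w(x)=Q(z)+r(z)$, where $Q(z)=J_wz+O(|z|^2)$ is a polynomial and $r(z)=O(|z|^p)$ collects the other terms. Consequently
$$P_w(Q+r)=P_w(Q)+\nabla P_w(0)\cdot r+O(|z|^{p+1})$$
and
$$R_w(Q+r)=R_w(J_wz)+O\big(|z|^{p-1+\min\{p,2\}}\big).$$
This proves (5) by induction. The same expansion holds for $\tilde f$.

Suppose that the assertion fails. For every other module $w$ choose a vector in $\ker J_w\setminus\ker J_v$. Add further vectors outside $\ker J_v$ to obtain $z_1,\dots,z_M$, where $M$ exceeds $p'$ and the degrees of the polynomials. Put $u_j=J_vz_j\ne0$. After changes of sign, all $u_j$ lie in one open half-space.

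Let $\Delta_z$ denote the difference operator with step $z$. Apply $\Delta_{hz_1}\cdots\Delta_{hz_M}$ to both expansions at a point $hz_0$. This removes the polynomials and the terms of all modules except $v$. Hence, for every $u_0\in\mathbb R^k$,
$$h^{-p'}\Delta_{hu_1}\cdots\Delta_{hu_M}\Gamma(q_i+hu_0)\to0\qquad(h\downarrow0).$$
The normalized differences of the functions $|t-q_j|^{p'}$ are bounded uniformly in $j$ and $h$. For $j\ne i$ they tend to zero, since these functions are smooth near $q_i$. Dominated convergence gives
$$\sum_{E\subseteq\{1,\dots,M\}}(-1)^{|E|}\Big|u_0+\sum_{j\in E}u_j\Big|^{p'}=0\quad\text{for all }u_0.$$
Near $u_0=0$, all terms are infinitely differentiable except the one with $E=\emptyset$. This is a contradiction. □

*Proof of Theorem 1:* First let $\theta$ have marked modules, let $U$ be a nonempty open set of regular points, and let $\tilde\theta$ be as in the theorem. We shrink $U$ finitely many times.

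*Step 1: Matching the inner nodes.* Let $v$ be inner. Since $t_v$ is a submersion, the points with $t_v(x)\in\{q_1,q_2,\dots\}$ are dense in $U$. At each of them, Lemma 2 and (R2) give $N_v(x)\subseteq\tilde N_w(x)$ for some node $w$ of $\tilde{\mathcal T}$. Thus $\tilde{\mathcal T}$ has order $k$, the two spaces are equal, and $w$ is inner.

One node $w=\pi v$ serves for a somewhere dense set of points. By continuity, $N_v=\tilde N_{\pi v}$ on an open set. After shrinking $U$, the vectors $t_v$ and $\tilde t_{\pi v}$ are therefore related by a $p$-smooth diffeomorphism. We do this for all inner $v$. By (R2), $\pi$ is injective. So the levels agree, and $\pi$ is a bijection between the sets of inner nodes.

*Step 2: Matching the trees.* Let $v$ be a child of $w$. Then $y_v=\Phi(\tilde t_{\pi w})$ with a $p$-smooth $\Phi$. Apply Lemma 2 to this identity and to the module $v$. At some point of $U$ we obtain $N_v=\tilde N_u$ for a proper descendant $u$ of $\pi w$.

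If $v$ is inner, (R2) forces $u=\pi v$. Hence $\pi$ preserves ancestry. Both trees have the same number of pairs of inner nodes related by ancestry, so $\pi$ is an isomorphism of their inner parts. If $v$ is a leaf, then $u$ is a leaf below $\pi w$ with the same index set. The $k$ children of $w$ have different sets, so $\pi$ extends to an isomorphism of wirings.

*Step 3: Matching the signals.* For a child $v$ of $w$ we now have
$$\tilde y_{\pi v}=\Psi(t_w)=\Xi(t_v)$$
with $p$-smooth $\Psi$ and $\Xi$. Let $u$ be a sibling of $v$. No other module in these two compositions has the space $N_u$. By Lemma 2, the partial derivative of $\Psi$ with respect to $y_u$ vanishes on a dense set, and hence everywhere. So $\tilde y_{\pi v}$ is locally a function of $y_v$.

The vector $\omega_w$ is the sum of the $\omega_v$ over its children, and the gradients of these children are linearly independent. Starting at the root, uniqueness of this decomposition gives (1) on $U$.

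*Step 4: Genericity.* By extending the modules we may assume that $\tilde C$ is an integer. Fix $\tilde{\mathcal T}$, $\tilde C$, a rational ball $B$ in the cube and a rational $\epsilon>0$. Consider the set of all $\theta$ with the following property: whenever $m_{\tilde\theta}=m_\theta$, there are an isomorphism $\pi$ and a point $x\in B$ with $\max_v|\tilde\omega_{\pi v}(x)-\omega_v(x)|<\epsilon$.

This set is open, because $\Theta(\tilde{\mathcal T},\tilde C)$ is compact in $C^1$. It is dense by Steps 1–3, applied to strict polynomial systems from Lemma 1 with a small multiple of $\Gamma$ added to each module. The set of systems with a regular point in $B$ is also open and dense. Let $\Theta^*$ be the intersection of all these sets.

Letting $B$ shrink to $x$ and $\epsilon\to0$ gives (1). The finitely many closed sets on which (1) holds with a fixed $\pi$ cover the cube, so the union of their interiors is dense. Near a regular point of such an interior, $\nabla y_v$ and $\nabla\tilde y_{\pi v}$ are nonzero and parallel. This proves the last assertion. □

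### C. The Linearized Problem

From here to the end of Section V-D the wiring is expanding. If the modules are perturbed by functions $\gamma_v$, the first-order change of the output is
$$\mathcal L\gamma=\sum_va_v\,\gamma_v(t_v).$$
We need a lower bound for this operator which survives small changes of the system and of the coefficients. The leaves are handled by the following lemma, proved in the Appendix.

*Lemma 3: Let $D$ be sufficiently large. For almost every system of polynomials of degree at most $D$ there is a proper algebraic set $Z$ with the following property. If $W$ is open and $W'\subseteq W\setminus Z$ is compact, then*
$$\sum_{v\text{ leaf}}\|\gamma_v(t_v)\|_{W'}\le c\,\Big\|\sum_{v\text{ leaf}}b_v\gamma_v(t_v)\Big\|_W$$
*for all locally square integrable $\gamma_v$ and all continuous $b_v$ that are uniformly sufficiently close to $a_v$.*

Fix a strict polynomial system $\theta^0$ as in Lemmas 1 and 3, and an interior point $x_0$ outside both exceptional sets. Substitute $x=x_0+\rho z$. Measure each signal from its value at $x_0$ under $\theta^0$, in units of $\rho$. As $\rho\to0$, the modules converge locally in $C^1$ to those of a linear system $\ell$ which satisfies (R1)–(R3). Denote its data by $\bar J_v$, $\bar N_v$, $\bar a_v$ and $e_v=\nabla y_v$. By (R1) and (R3):

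**(∗)** A nonzero vector in $\bar N_w$, with $w$ inner, lies in at most one other space $\bar N_u$. If it does, then one of $u,w$ is a child $v$ of the other, and the vector is a multiple of $e_v$.

We will choose, in this order, a large radius $R^*$, a small $\kappa$, a small $\epsilon_0$, the scale $\rho$, and a $C^1$-neighborhood $\mathcal N$ of $\theta^0$. The first three depend only on $\ell$. Systems in $\mathcal N$ are $\epsilon_0$-close to $\ell$ in $C^1$ on a region that is large compared with $R^*$. Only this region matters, so by a cutoff we may assume closeness on the whole space.

Every list of linear combinations of signals and variables that is independent for $\ell$ then extends to a global coordinate system, whose bi-Lipschitz constant depends only on $\ell$. Put $U_R=\{|z|<R\}$. Passing between balls and coordinate boxes changes radii by a factor depending only on $\ell$. The phrase "a smaller ball" refers to such a factor.

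For each $v$ choose a linear map $\Lambda_v:\mathbb R^k\to\mathbb R^{k-1}$ with kernel $\mathbb R\bar J_ve_v$. The linear module of $v$ maps $\bar J_ve_v$ to $|e_v|^2\ne0$. Therefore
$$(y,\sigma)=(g_v(t),\Lambda_vt)$$
are coordinates on the input space of $v$. If $w$ is the parent of $v$, we write $t_w=(y,\tau)$. By (R3), $(y,\sigma,\tau)$ is part of a coordinate system on $\mathbb R^d$.

Fix a continuous probability density $\mu$ supported in $\{|\sigma|\le\kappa\}$. Let $S$ be a set of nodes. A family $\gamma=(\gamma_v)_{v\in S}$ of locally square integrable functions is **normalized** if
$$\int\gamma_v(y,\sigma)\mu(\sigma)\,d\sigma=0\quad\text{for almost all }y\tag{6}$$
whenever both $v$ and its parent belong to $S$. This condition fixes the units. Put
$$F=\sum_{v\in S}b_v\gamma_v(t_v),\qquad\|\gamma\|_U=\sum_{v\in S}\|\gamma_v(t_v)\|_U.$$
The continuous coefficients $b_v$ range over a small uniform neighborhood of the $a_v$ of $\theta^0$, which contains the $a_v$ of all systems in $\mathcal N$.

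*Lemma 4: For all systems in $\mathcal N$, all $S$, all normalized $\gamma$ and $1\le R\le R^*$,*
$$\|\gamma\|_{U_R}\le c\big(\|F\|_{U_{R+1}}+\|\gamma\|_{U_1}\big).$$

*Proof:* Fix $z$ with $1\le|z|\le R^*$, and put $S(z)=\{v\in S:z\in\bar N_v\}$. If $v\notin S(z)$, the orthogonal projection of $z$ onto $\bar N_v$ is shorter than $z$ and has the same image under $\bar J_v$. Hence there are $r_z<|z|$ and a ball $W$ around $z$, of diameter less than one and disjoint from $U_{r_z}$, such that
$$\|\gamma_v(t_v)\|_W\le c\,\|\gamma_v(t_v)\|_{U_{r_z}}\qquad(v\in S\setminus S(z)).$$
This persists for small $\epsilon_0$. We claim that there is a ball $W'\subseteq W$ around $z$, depending only on $\ell$ and $z$, such that
$$\sum_{v\in S(z)}\|\gamma_v(t_v)\|_{W'}\le c\,\Big\|\sum_{v\in S(z)}b_v\gamma_v(t_v)\Big\|_W.\tag{7}$$

This is clear if $|S(z)|\le1$. If $S(z)$ consists of leaves, take $W'$ of half the radius. Then (7) follows from Lemma 3 once $\rho$ has been fixed and the neighborhoods are small.

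By (∗), the remaining case is $S(z)=\{v,w\}$, where $w$ is the parent of $v$ and $z\in\mathbb Re_v$. For the linear system, $\sigma=0$ at $z$. Choose a coordinate box between $W'$ and $W$. For small $\kappa$, its $\sigma$-range contains the support of $\mu$. Put
$$G=\bar a_v\gamma_v(y,\sigma)+\bar a_w\gamma_w(y,\tau).$$
By (6), $\bar a_w\gamma_w=\int G\mu\,d\sigma$. Thus the $L_2$ norms of both terms on the box are bounded by a multiple of the norm of $G$ on the same box. The error caused by replacing $\bar a$ with $b$ can be absorbed when $\epsilon_0$ is small. This proves (7).

We obtain $\|\gamma\|_{W'}\le c(\|F\|_W+\|\gamma\|_{U_{r_z}})$. Finitely many balls $W'$ cover $\{1\le|z|\le R^*\}$, and we choose $\kappa,\epsilon_0,\rho,\mathcal N$ to suit all of them. If $W'$ meets the sphere of radius $R$, then $r_z\le R$. By the Lebesgue number lemma there is $\beta>0$ with
$$\|\gamma\|_{U_{R+\beta}}\le c\big(\|F\|_{U_{R+1}}+\|\gamma\|_{U_R}\big)\qquad(1\le R\le R^*).$$
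Finitely many iterations give the assertion. □

Say that $S$ is **$R$-stable at $\theta\in\mathcal N$** if there is a constant $c$ such that
$$\|\gamma\|_{U_1}\le c\,\|F\|_{U_R}\tag{8}$$
for all systems sufficiently close to $\theta$ in $C^1$, all $\gamma$ normalized for such a system, and all $b_v$ sufficiently close to the $a_v$ of $\theta$. This is an open condition on $\theta$.

*Lemma 5: There is a constant $K$, depending only on $\ell$, with the following property. Let $\theta\in\mathcal N$ and $1\le R\le R^*/K$. Suppose that every normalized $\gamma=(\gamma_v)_{v\in S}$ with $\mathcal L\gamma=0$ on $U_R$ satisfies $\|\gamma\|_{U_1}=0$. Then $S$ is $KR$-stable at $\theta$.*

*Proof:* Otherwise there are $\theta_n\to\theta$, $b^n_v\to a_v$ and normalized $\gamma^n$ with
$$\|\gamma^n\|_{U_1}=1,\qquad\|F_n\|_{U_{KR}}\to0.$$
By Lemma 4, the $\gamma^n$ are bounded on $U_{KR-1}$. Set each $\gamma^n_v$ equal to zero outside a suitable box in its coordinates $(y,\sigma)$. This preserves (6), changes nothing on a smaller ball, and makes the sequence bounded in $L_2(\mathbb R^k)$.

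Pass to a weak limit $\gamma$. The coordinate systems converge in $C^1$. A change of variables therefore shows that $\gamma_v^n(t_v^n)$ converges weakly to $\gamma_v(t_v)$ and that $\gamma$ is normalized. For large $K$ we have $\mathcal L\gamma=0$ on $U_R$. By the hypothesis and Lemma 4, $\gamma$ vanishes on a ball whose radius is a fixed fraction of $KR$. We show that the convergence is strong on a smaller ball. For large $K$, this contradicts $\|\gamma^n\|_{U_1}=1$.

Let $\xi$ be a list of coordinates, which may depend on $n$ through $\theta_n$. Call an $L_2$-bounded sequence $h_n$ *$\xi$-null* if, for every continuous $\chi$ with compact support in the current ball, the density of the image of $\chi h_n\,dz$ under $\xi$ tends to zero in $L_2$. For the empty list this is weak convergence to zero. The property is preserved under multiplication by a uniformly convergent sequence of continuous functions. We use the following observation.

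**(∗∗)** If $(\xi,\alpha,\beta)$ is part of a coordinate system and $h_n=h_n(\xi,\beta)$ is $\xi$-null, then $h_n$ is $(\xi,\alpha)$-null on a smaller ball.

To see this, multiply $\chi$ by the Jacobian and integrate out the remaining coordinates. The result converges uniformly to a continuous function. Approximate that function uniformly by finite sums of products $\chi_1(\alpha)\chi_2(\xi,\beta)$. For each product, $\int\chi_2h_n\,d\beta\to0$ in $L_2$ by assumption.

Now let $v$ have parent $w$, and put $y=y_v$. By (∗) and by (∗∗) with empty $\xi$, all terms of $F_n$ other than those of $v$ and $w$ are $y$-null. So the sum of these two terms is $y$-null. We claim that each of them is.

Only the case $v,w\in S$ needs an argument. Since $a_w/a_v$ is a nonvanishing continuous function $f(t_w)$, the sequence
$$\gamma^n_v(y,\sigma)+f(y,\tau)\gamma_w^n(y,\tau)$$
is $y$-null. Use test functions which, after multiplication by the Jacobian, depend on $\sigma$ only through the factor $\mu(\sigma)$. By (6), the first term disappears. Hence the second term is $y$-null on a smaller ball, and then so is the first.

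Next let $w\in S$ be inner. If $u\ne w$ is not adjacent to $w$, its term is $t_w$-null by (R3) and (∗∗) with empty $\xi$. If $u$ is adjacent to $w$, the same follows from (∗∗) with $\xi$ equal to the signal that joins them. So $\gamma_w^n(t_w^n)$ is itself $t_w$-null. As it is a function of $t_w^n$, it tends to zero strongly on a smaller ball.

The sum of the terms of the leaves now tends to zero strongly, and Lemma 3 finishes the proof. □

It remains to remove the kernel by a small perturbation of the modules.

*Lemma 6: On an open set $U$, let $t_v$ be finitely many smooth maps and $s_1,\dots,s_r$ smooth functions, such that each $(s_j,t_v)$ is part of a coordinate system. Let $\mathcal E$ be the space of finite sums of distributions $P(\gamma_v(t_v))$, where $\gamma_v$ is locally square integrable and $P$ is a differential operator of order at most one with smooth coefficients. Let $M\in\mathbb N$, and let $\psi_j\in C^{M+2j}(\mathbb R)$ fail to be $C^{M+2j+1}$ on every interval. If*
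$$\sum_{J\subseteq\{1,\dots,r\}}E_J\prod_{j\in J}\psi_j'(s_j)=0\quad\text{with }E_J\in\mathcal E,$$
*then all $E_J$ vanish.*

*Proof:* Write the equation as $G+\psi_1'(s_1)H=0$. Here $G$ and $H$ have the form of elements of $\mathcal E$, but with coefficients in $C^{M+3}$.

Let $\chi\in C_c^\infty(U)$. The images of $\chi G$ and $\chi H$ under $s_1$ are functions $G_\chi,H_\chi\in C^{M+2}(\mathbb R)$. Indeed, treat each summand in coordinates containing $(s_1,t_v)$ and integrate by parts once. The variable $s_1$ then occurs only in the coefficient of $\gamma_v$.

We have $G_\chi+\psi_1'H_\chi=0$, and $\psi_1'$ is not $C^{M+2}$ on any interval. Hence $H_\chi=0$ for every $\chi$, so that $H=G=0$. Induction on $r$ gives the assertion. □

*Lemma 7: There is a radius $R$, depending only on $\ell$, such that the set of all nodes is $R$-stable on an open dense subset of $\Theta(\mathcal T,C)\cap\mathcal N$.*

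*Proof:* We prove this for the sets $T_u$ and $T_u\cup\{w\}$, where $w$ is the parent of $u$, going from the leaves to the root. Each step enlarges the radius by a factor depending only on $\ell$, so $R^*$ can be fixed in advance. The set $T_u$ of a leaf is trivially stable.

Stability is open. In each step we may therefore start from a strict polynomial system at which all earlier sets are stable. We perturb it by functions $\psi_j$ as in Lemma 6, with $M>p$, which are so small that this remains true. We then verify the hypothesis of Lemma 5 on a sufficiently large ball. Write
$$\dot y_u=\sum_{v\in T_u}\frac{a_v}{a_u}\,\gamma_v(t_v).$$
This expression involves only modules in $T_u$.

*From $T_u$ to $T_u\cup\{w\}$.* Let $u_1,\dots,u_{k-1}$ be the siblings of $u$, with unperturbed signals $y_1,\dots,y_{k-1}$. Choose a linear combination $s_j$ of the inputs of $u_j$ whose gradient lies in no other $N_v$. This is possible because the spaces $\bar N_v$ are distinct. Add $\psi_j(s_j)$ to the module of $u_j$.

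If $\mathcal L\gamma=0$, then $\dot y_u$ is a function of the perturbed $t_w$. In the sense of distributions,
$$d\dot y_u\wedge dy_u\wedge\bigwedge_{j=1}^{k-1}\big(dy_j+\psi_j'(s_j)\,ds_j\big)=0.$$
Expand the product and apply Lemma 6 to each component. The term with $J=\emptyset$ gives $d\dot y_u=\lambda_0\,dy_u+\sum_j\lambda_j\,dy_j$ for some distributions $\lambda_j$. The term with $J=\{j\}$ gives $\lambda_j=0$, because $ds_j$ is independent of $dy_u,dy_1,\dots,dy_{k-1}$. Hence $\dot y_u=\Psi(y_u)$ on a smaller ball.

Replace $\gamma_u$ by $\gamma_u-\Psi\circ g_u$. This gives a normalized element of the kernel for $T_u$, since no condition is imposed at the root of $T_u$. By stability and Lemma 4, it vanishes on a large ball. Thus $\gamma_u=\Psi\circ g_u$ there, and all lower $\gamma_v$ vanish. Condition (6) for $u$ gives $\Psi=0$. Finally $\mathcal L\gamma=0$ gives $\gamma_w(t_w)=0$ on $U_1$.

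*From the sets $T_u\cup\{w\}$ to $T_w$.* Choose a basis $\xi_1,\dots,\xi_k$ of $\mathbb R^k$ such that the gradients of $s_j=\xi_j\cdot t_w$ lie in no other $N_v$. Replace $g_w(t)$ by $g_w(t)+\sum_j\psi_j(\xi_j\cdot t)$. Let $\dot t_w$ be the vector of the $\dot y_u$ of the children. Then $\mathcal L\gamma=0$ reads
$$\gamma_w(t_w)+\nabla g_w(t_w)\cdot\dot t_w+\sum_j\psi_j'(s_j)\,\xi_j\cdot\dot t_w=0.$$
Apply any smooth vector field $V$ with $Vt_w=0$. By Lemma 6, $\xi_j\cdot V\dot t_w=0$ for all $j$. So each $\dot y_u$ is a function of $t_w$ on a smaller ball.

Consequently $(\gamma_v)_{v\in T_u}$ can be completed, by a suitable function at $w$, to a normalized element of the kernel for $T_u\cup\{w\}$. By stability it vanishes on $U_1$. This holds for every child $u$, and then $\gamma_w(t_w)$ vanishes on $U_1$ too. □

### D. Proof of Theorem 2

Keep the setting of Section V-C. Let $B$ be the ball $U_1$ in the original coordinates. Let $\theta^*\in\Theta^*\cap\mathcal N$ be a system at which the set of all nodes is stable. We claim that
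$$\sum_vD_B(y_v,\tilde y_v)\le c\,\|m_\theta-m_{\tilde\theta}\|^2\tag{9}$$
for all $\theta$ near $\theta^*$ and all $\tilde\theta\in\Theta(\mathcal T,C)$.

Otherwise there are $\theta_n\to\theta^*$ and $\tilde\theta_n$ which violate (9) with $c=n$. The left-hand side is bounded. Along a subsequence, therefore, $\tilde\theta_n\to\tilde\theta$ with $m_{\tilde\theta}=m_{\theta^*}$.

The wiring has no nontrivial automorphism, so Theorem 1 gives $\tilde\omega_v=\omega_v^*$ everywhere. On the region under consideration these vectors do not vanish. Hence $y_v^*=\phi_v(\tilde y_v)$ there, with $C^1$ diffeomorphisms $\phi_v$. Change the units of $\tilde\theta_n$ by these $\phi_v$. Since the $t_v$ are open maps, the modules of $\tilde\theta_n$ now converge in $C^1$ to those of $\theta^*$ on the relevant region. We cut them off outside it as before.

We change units once more, from the leaves upwards. For a node $v$ other than the root, use the coordinates $(y,\sigma)=(\tilde g_{n,v}(t),\Lambda_vt)$ and put
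$$\phi_{n,v}(y)=\int g_{n,v}(y,\sigma)\mu(\sigma)\,d\sigma.$$
This function tends to the identity in $C^1$. Replace $\tilde g_{n,v}$ by $\phi_{n,v}\circ\tilde g_{n,v}$ and compensate in the parent. We still have $\tilde\theta_n\to\theta^*$, and now $\gamma_v=g_{n,v}-\tilde g_{n,v}$ is normalized for $\tilde\theta_n$.

Drop the index $n$. The mean value theorem gives the exact identities
$$y_w-\tilde y_w=\gamma_w(\tilde t_w)+\sum_{u\text{ child of }w}b_{w,u}\,(y_u-\tilde y_u),$$
where the $b_{w,u}$ are averages of partial derivatives of $g_w$ and converge uniformly to $a_u^*/a_w^*$. Therefore
$$m_\theta-m_{\tilde\theta}=\sum_vb_v\gamma_v(\tilde t_v)\quad\text{with }b_v\to a_v^*,\qquad|y_w-\tilde y_w|\le c\sum_v|\gamma_v(\tilde t_v)|.$$
Now (8) gives (9) with a constant independent of $n$. This contradiction proves the claim.

Finally, take any nonempty open subset of $\Theta(\mathcal T,C)$ and a system $\theta^0$ in it as in Section V-C. Almost every $x_0$ is admissible. So finitely many of the resulting balls cover measure at least $1-\delta$. By Lemma 7 and Baire's theorem there is $\theta^*\in\Theta^*$, arbitrarily close to $\theta^0$, which is stable for all these balls. Adding the inequalities (9) gives a) in a neighborhood of $\theta^*$.

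By Theorem 1 and compactness, $m_{\theta^*}$ has positive distance from each of the finitely many classes in b). This persists near $\theta^*$. Let $\mathcal O$ be the union of all neighborhoods obtained in this way. □

### E. Proofs of Theorems 3 and 4

*Proof of Theorem 3:* A bounded class of $(p,C)$-smooth functions on a $k'$-dimensional cube has an $\epsilon$-net in supremum norm of logarithmic size at most $c\,\epsilon^{-k'/p}$ (Kolmogorov and Tikhomirov [13]). Thus $\log|\Theta_n(\mathcal T')|\le c\,n^{k'/(2p+k')}$. Also, the map $\theta\mapsto m_\theta$ is Lipschitz in supremum norm, because the modules are uniformly Lipschitz.

For a fixed candidate put $f=m_{\theta'}-m_\theta$ and $Z=f(X)^2-2\varepsilon f(X)$. Up to a term that does not depend on $\theta'$, the empirical risk in (3) is the sample mean of $Z$. Since $|f|\le2C$, conditioning on $X$ shows that, for a small $\lambda>0$ depending on $C$ and $\nu$,
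$$\mathbf Ee^{-\lambda Z}\le\exp\big(-\tfrac\lambda4\mathbf Ef(X)^2\big),\qquad\mathbf Ee^{\lambda Z}\le\exp\big(\tfrac{3\lambda}2\|f\|_\infty^2\big).$$
Use Markov's inequality with the first bound for all candidates, and with the second for an element of $\Theta_n(\mathcal T)$ nearest to $\theta$. For large $A$ we obtain, with probability at least $1-2e^{-t}$,
$$\frac14\int|m_{\hat\theta}-m_\theta|^2\,d\mathbf P_X+\frac12\operatorname{pen}(\hat{\mathcal T})\le2\operatorname{pen}(\mathcal T)+\frac{2t}{\lambda n}.\tag{10}$$
Integration over $t$ gives $\mathbf E\|m_{\hat\theta}-m_\theta\|^2\le c\,n^{-2p/(2p+k)}$.

For $t=\lambda n\operatorname{pen}(\mathcal T)/2$, inequality (10) gives $\operatorname{pen}(\hat{\mathcal T})\le6\operatorname{pen}(\mathcal T)$. If $A>6$ and $n$ is large, this implies $\hat{\mathcal T}\preceq\mathcal T$. The classes of the nonisomorphic wirings of this kind have positive distance from $m_\theta$, by Theorem 1 or, uniformly on $\mathcal V$, by Theorem 2 b). So (10) excludes them, and (4) follows.

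By Theorem 1 and compactness in $C^1$, convergence of $m_{\hat\theta}$ implies the second assertion of a). Part b) follows from (2) and (4). □

*Proof of Theorem 4:* Choose a strict polynomial system in $\mathcal V$ with a regular point in the interior of $B$. Near this point take coordinates $(y,\sigma,\zeta)$, where $y$ is the signal of $v$ and $(y,\sigma)$ are coordinates for $t_v$. Let $Q\subseteq B$ be a coordinate box.

Put $h=n^{-1/(2p+k)}$. In the input space of $v$ place $N\asymp h^{-k}$ disjoint smooth bumps of width $h$ and height $c_0h^p$. Place them in the middle third of the $y$-range and in the upper half of the $\sigma^{(1)}$-range. For small $c_0$ and large $n$, adding any subset of them to $g_v$ gives a system in $\mathcal V$. By the Varshamov–Gilbert bound [18, Lemma 2.9], there are at least $2^{N/8}$ subsets any two of which differ in at least $N/8$ bumps. The Kullback–Leibler divergences between the corresponding samples are at most $c\,c_0^2nh^{2p}\le c\,c_0^2N$.

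For functions $f,f'$ on $Q$, let $\varrho(f,f')$ be the minimum, over both signs, of the measure of
$$\big\{(x,x')\in Q^2:\ \operatorname{sign}(f(x)-f(x'))\ne\pm\operatorname{sign}(f'(x)-f'(x'))\big\}.$$
This is a pseudometric. Let $f,f'$ be the signals of $v$ under two of our systems. They order the pair $(x,x')$ differently whenever $x'$ lies in the unperturbed half of $Q$ and $y(x')$ lies between $f(x)$ and $f'(x)$. They order most pairs in the same way. Hence
$$\varrho(f,f')\ge c\int_Q|f-f'|\ge c\,c_0h^p.$$

Fano's inequality [18, Theorem 2.5] states the following. If $M+1\ge3$ hypotheses are $2s$-separated and their divergences from the first are at most $(\log M)/16$, then every estimate has error at least $s$, under one of them, with probability bounded below by a positive constant. For small $c_0$, one of our systems therefore satisfies $\mathbf E\,\varrho(y_v,\hat y)^2\ge c\,h^{2p}$.

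Let $\phi$ be monotone and $e=y_v-\phi(\hat y)$. If $|y_v(x)-y_v(x')|>|e(x)|+|e(x')|$, then $\hat y$ orders the pair as $y_v$ does, up to the orientation of $\phi$. The image of Lebesgue measure on $Q$ under $y_v$ has a uniformly bounded density. It follows that $\varrho(y_v,\hat y)\le c\int_Q|e|$. Thus $\varrho(y_v,\hat y)^2\le c\,D_B(y_v,\hat y)$, which proves the assertion. □

## VI. Conclusion

For generic modules, a hierarchical interaction model is a property of the regression function that can be learned from data. For every reduced wiring, the structure and the hidden signals are identifiable. For expanding wirings, the exponent of the optimal rate for a hidden signal is the same as for prediction. It depends neither on $d$ nor on the position of the module in the tree.

The results have limits. The rate is proved outside a set of measure $\delta$, with a separate change of units on each ball. The constants depend on $\delta$ and on the system, and they are not explicit. We make no claim that (3) can be minimized efficiently. The rate for reduced wirings that are not expanding remains open, as does the extension to the generalized models of [11].

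## Appendix

*Proof of Lemma 3:* Consider a grid $G=G_1\times\dots\times G_d$ with $|G_j|=M$. Let $H$ be the matrix that maps the values of the leaf functions $\gamma_v$ on the projections of $G$ to the values of $\sum_{v\text{ leaf}}a_v\gamma_v(t_v)$ on $G$. We first find one polynomial system for which $H$ is injective. This system need not belong to $\Theta(\mathcal T,C)$.

Let $V_w$ be the set of variables read by the leaves of $T_w$. Prescribe the values of the modules so that, on the grid, each $y_w$ is an injective function of $x_{V_w}$. Then $t_w$ is an injective function of $x_{V_w}$ as well. For each inner $w$ and each grid value of $x_{V_w}$, prescribe $\nabla g_w(t_w)$ to be one of the $k$ unit vectors, chosen independently and uniformly. Hermite interpolation realizes these data by polynomials.

Fix a leaf $v$ and a grid value of $x_{I_v}$. As the wiring is reduced, a sibling of $v$ reads a variable $x^{(j)}$ with $j\notin I_v$. Vary this variable and keep the others fixed. For each of its $M$ values, with probability $k^{-l}$, all ancestors of $v$ select the path to $v$, and these $M$ events are independent. At such a point $a_v=1$, and all other leaves have coefficient zero. If
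$$k^lM^k(1-k^{-l})^M<1,$$
some choice isolates every unknown in this way. For that choice $H$ is injective.

A maximal minor of $H$ is therefore a nonzero polynomial in the coefficients of the modules and the coordinates of the grid. For almost every system it is a nonzero polynomial in the grid coordinates. Let $Z$ be the set of those $x$ for which the minor vanishes identically when the first grid point is $x$. This is a proper algebraic set.

For $x\in W'$ there is thus a grid in $W$, containing $x$, for which $H$ is injective. The smallest singular value stays bounded away from zero under small translations of the grid and small changes of the coefficients. Square the resulting inequality and integrate over the translations. This gives the assertion with a neighborhood of $x$ in place of $W'$. Finitely many such neighborhoods cover $W'$. □
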